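# A Short Proof of Phase Balancing With Heterogeneous Gains, With a Corrected Gain Condition for Three Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Ghose stated that two or three agents with suitably ordered positive gains balance about a reference direction given by a weighted mean, and that such gains can place this direction anywhere in an explicit open interval. This paper gives a short, self-contained treatment of these statements. For two agents they are proved as stated. For three agents both are false as stated, as two examples show, and corrected versions are proved. The formula holds for all positive gains if no gap between neighboring initial headings exceeds $\pi$, and otherwise under two linear inequalities on the gains. For distinct, unbalanced initial headings, tracked as real numbers, the directions reachable with positive gains form exactly the stated interval. The argument rests on the observation that the length of the sum of the velocity vectors decreases to an integer.

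## I. Introduction

### A. Prelude

A group of unit-speed agents is *balanced* when its velocity vectors add up to zero. Steering each agent down the gradient of the squared length of this sum stabilizes the balanced states. If the agents use different gains, the gains also affect the directions in which the agents finally travel. The main result of Jain and Ghose [1, Theorems 3.1 and 3.2] describes this effect for two and three agents. It consists of a formula for the final headings and a description of their reachable set.

### B. Motivations

The formula follows from a conservation law once the limiting gaps between the headings are known. The difficulty is to show that the agents balance, and that they do so in their original order.

In [1], this step uses a Hessian analysis of the critical points, a comparison of turn rates in two subgroups on either side of the mean phase, and a system of trigonometric equations. The comparison treats the subgroups as fixed. However, the mean phase can move past an agent, and the order can then reverse. A simpler argument is therefore needed for correctness as well as for brevity.

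### C. Literature Review

The potential used below and the description of its critical points come from Sepulchre, Paley and Leonard [2], who considered equal gains. The weighted conservation law, and the reading of the final direction as a convex combination, are taken from Jain and Ghose [1], [3]. Their later article [4] addresses the location of the centroid and tolerance to failed controllers. All comparisons here are with the text of [1].

For attractive coupling of equal strength, Benedetto, Caglioti and Montemagno [5] combine monotonicity of the order parameter with the two-cluster form of the equilibria. Theorem 2.1 below uses the same idea with the opposite sign. Zhao and Zhou [6] use a phase-diameter estimate to find regions of attraction for a three-oscillator system which, after one phase is shifted by $\pi$, is the equal-gain case of the present one. I know of no argument other than that of Jain and Ghose for the reachable interval with unequal gains.

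### D. Contributions

- The $N$-agent stability result [1, Theorem 2.1] is proved without second derivatives: for positive gains, the balanced set is asymptotically stable and all other equilibria are unstable.
- The formula for the final headings is derived from one triangle identity and one linear function of the gaps. The mean phase, the subgroups and the trigonometric system are not needed. The positive gains are restricted only when three agents start within an open half-circle.
- For two or three agents with distinct, unbalanced initial headings, explicit positive gains are given for every direction in the interval stated in [1].
- Two examples show that, for three agents, neither the formula nor the reachability statement is valid under the gain ordering assumed in [1].

### E. Organization

Section II sets up the model and proves the stability result. Section III proves the main theorems and gives the examples. Section IV concludes.

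## II. System Description and Problem Formulation

### A. System Model

Agent $k$ has position $r_k\in\mathbb C$, heading $\theta_k$ and constant gain $K_k$. Its motion is

$$
\dot r_k=e^{i\theta_k},\qquad 
\dot\theta_k=\omega_0-\frac{K_k}{N}\sum_{j=1}^N\sin(\theta_j-\theta_k),\qquad k=1,\dots,N. \tag{1}
$$

We take $\omega_0=0$ until Section III-B. Stability is understood on the torus $\mathbb T^N$. In formulas for the limits, the headings are continuous real-valued functions of time and are not reduced modulo $2\pi$, as in the derivation in [1].

### B. Notations

Put

$$
S=\sum_{k=1}^N e^{i\theta_k},\qquad U=\frac{|S|^2}{2N},\qquad 
\tilde\theta_k=\theta_k-\frac{2(k-1)\pi}{N}.
$$

Thus $S/N$ is the phase order parameter. The *gaps* are $g_k=\theta_{k+1}-\theta_k$ for $k<N$ and $g_N=\theta_1+2\pi-\theta_N$. They add up to $2\pi$. Initial values are written $\theta_{k0}$ and $\tilde\theta_{k0}$.

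### C. Background

Since $\partial U/\partial\theta_k=N^{-1}\operatorname{Im}(Se^{-i\theta_k})$, equation (1) reads $\dot\theta_k=-K_k\,\partial U/\partial\theta_k$. Hence

$$
\dot U=-\sum_{k=1}^N K_k\left(\frac{\partial U}{\partial\theta_k}\right)^2. \tag{2}
$$

At a critical point of $U$, either $S=0$ or every $e^{i\theta_k}$ equals $\pm S/|S|$. In both cases $|S|$ is an integer.

**Theorem 2.1.** *Let $N\ge2$, and suppose that the sum in (2) is positive at every noncritical point of $U$, as it is when all gains are positive. Then:*

1. *Every trajectory approaches the critical set, and $|S(t)|$ is non-increasing with an integer limit.*
2. *The balanced set $\{S=0\}$ is asymptotically stable and attracts every state with $|S|<1$.*
3. *Every other equilibrium is unstable.*

*Proof.* By (2), $|S|$ is non-increasing. By LaSalle's invariance principle on the compact torus, $\dot U$ vanishes at each limit point of a trajectory. These points are therefore critical, which gives the first claim. The second follows because the sets $\{|S|<\delta\}$, $0<\delta\le1$, are forward invariant and form a base of neighborhoods of the balanced set.

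Any other equilibrium is a critical point with $|S|=m\ge1$. There, $(N+m)/2>1$ agents point along $S$. Turn two of them through small angles $\varepsilon$ and $-\varepsilon$. This lowers $|S|$ to $m-2(1-\cos\varepsilon)$, so the limit of $|S|$ on the perturbed trajectory is at most $m-1$, however small $\varepsilon\neq 0$ is. ∎

**Remark 2.1.** This is the sense in which the analysis of the critical set in [1, Theorem 2.1] establishes stabilization. Balancing from every initial state is impossible, since synchronized states are equilibria.

### D. Problem Description

From now on $N\in\{2,3\}$, all gains are positive, and

$$
\theta_{10}<\dots<\theta_{N0}<\theta_{10}+2\pi. \tag{3}
$$

We say that the agents *balance with reference direction* $\theta_f\in\mathbb R$ if

$$
\theta_k(t)\longrightarrow\theta_f+\frac{2(k-1)\pi}{N}\quad\text{for all }k.
$$

A direction is *reachable* if this happens for some positive gains. The problem is to compute $\theta_f$ and to find the reachable set.

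In [1, Assumption 3.1], the gains are also required to be non-decreasing with angular distance from $\arg S(0)$, separately on each side of it. For two agents this imposes nothing. For three agents we do not adopt it, for the reasons shown in Examples 3.2 and 3.3.

## III. Reachable Velocity Directions

### A. Case 1: $\omega_0=0$

The sine is odd, so (1) gives $\sum_k\dot\theta_k/K_k=0$. Thus the weighted mean of the $\tilde\theta_k(t)$ with weights $1/K_k$ keeps its initial value,

$$
\theta_f=\left(\sum_{k=1}^N\frac{\tilde\theta_{k0}}{K_k}\right)\Big/\left(\sum_{k=1}^N\frac1{K_k}\right). \tag{4}
$$

If all gaps tend to $2\pi/N$, the differences of the $\tilde\theta_k$ tend to zero, and the agents balance with reference direction (4). It is therefore enough to study the gaps.

For $N=3$, the half-gaps add up to $\pi$. The classical identity $\cos2\alpha+\cos2\beta+\cos2\gamma=-1-4\cos\alpha\cos\beta\cos\gamma$, valid when $\alpha+\beta+\gamma=\pi$, gives

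$$
|S|^2=3+2\sum_{k=1}^3\cos g_k=1-8\cos\frac{g_1}2\cos\frac{g_2}2\cos\frac{g_3}2. \tag{5}
$$

**Lemma 3.1.** *Let $N=3$, with any positive gains. If all gaps lie in $(0,\pi]$ at some time $\tau$, then all gaps tend to $2\pi/3$.*

*Proof.* By (5), $|S(\tau)|\le1$. Three distinct unit vectors cannot lie on one line through the origin, so either $S(\tau)=0$ or $\dot U(\tau)<0$. Hence $|S|<1$ for $t>\tau$, and $S\to0$ by Theorem 2.1.

A zero gap would force $|S|\ge2-1=1$, so the gaps stay positive and hence bounded. At any limit point of the gap vector, $S=0$ gives $|1+e^{ig_k}|=1$, so each $g_k$ is $2\pi/3$ or $4\pi/3$. Their sum is $2\pi$, so all equal $2\pi/3$. ∎

At most one initial gap can exceed $\pi$. Replacing $(\theta_1,\theta_2,\theta_3)$ by $(\theta_2,\theta_3,\theta_1+2\pi)$, with each agent keeping its gain, permutes the $\tilde\theta_k$ and adds $2\pi/3$ to each. The problem is unchanged apart from this shift. We may therefore number three agents so that $g_3(0)$ is a largest gap. With this numbering, write

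$$
a=g_1,\qquad b=g_2,\qquad a_0=a(0),\qquad b_0=b(0),\qquad D=\max\{0,\ \pi-a_0-b_0\}.
$$

**Assumption 3.1.** If $N=3$, the gains satisfy

$$
D(K_2-K_1)<a_0(K_1+2K_3),\qquad D(K_2-K_3)<b_0(K_3+2K_1). \tag{6}
$$

This holds for all positive gains if no initial gap exceeds $\pi$, since then $D=0$. It holds for all initial headings if $K_2\le\min\{K_1,K_3\}$.

**Theorem 3.1.** *Consider $N\in\{2,3\}$ agents with initial headings (3) and positive gains satisfying Assumption 3.1. Then the agents balance with the reference direction (4).*

*Proof.* For $N=2$, we have $\dot g_1=\frac12(K_1+K_2)\sin g_1$ with $0<g_1(0)<2\pi$, so $g_1\to\pi$. For $N=3$ and $D=0$, Lemma 3.1 applies at time $0$.

Suppose that $D>0$. Let $[0,\tau)$ be the maximal interval on which $a>0$, $b>0$ and $a+b<\pi$. On this interval,

$$
P=\sin a+\sin(a+b),\qquad Q=\sin b+\sin(a+b)
$$

are positive, and (1) becomes

$$
3\dot\theta_1=-K_1P,\qquad 3\dot\theta_2=K_2(P-Q),\qquad 3\dot\theta_3=K_3Q. \tag{7}
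$$

Both $\sin(a+b)$ and $\sin b=\sin((a+b)-a)$ are at most $P$, so $P\ge Q/2$.

The function $L=Da+a_0(a+b-\pi)$ vanishes at $t=0$. By (7) and (6),

$$
\begin{aligned}
3\dot L&=\big[D(K_1+K_2)+a_0K_1\big]P+\big[a_0K_3-DK_2\big]Q\\
&\ge\frac Q2\big[a_0(K_1+2K_3)-D(K_2-K_1)\big]>0 .
\end{aligned}
$$

Fix $t_1\in(0,\tau)$. Then $Da\ge L\ge L(t_1)>0$ on $[t_1,\tau)$, so $a$ is bounded away from zero on $[0,\tau)$. Exchanging $(a,P,K_1)$ with $(b,Q,K_3)$ proves the same for $b$.

Thus $\mu\le a,b\le\pi-\mu$ on $[0,\tau)$ for some $\mu>0$, and

$$
3(\dot a+\dot b)=K_1P+K_3Q\ge K_1\sin\mu>0 .
$$

Hence $\tau$ is finite and $a+b=\pi$ at that time. All gaps then lie in $(0,\pi]$, and Lemma 3.1 applies. ∎

**Theorem 3.2.** *Consider $N\in\{2,3\}$ agents whose initial headings satisfy (3) and are not balanced. A direction $\phi\in\mathbb R$ is reachable with positive gains if and only if*

$$
\min_k\tilde\theta_{k0}<\phi<\max_k\tilde\theta_{k0}. \tag{8}
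$$

*The gains can always be chosen to satisfy Assumption 3.1.*

*Proof.* By the conservation law, a reachable $\phi$ equals the mean (4). The weights are positive, and the $\tilde\theta_{k0}$ are not all equal because the initial state is unbalanced. This gives (8).

Conversely, under (8) the numbers $d_k=\tilde\theta_{k0}-\phi$ take both signs. By Theorem 3.1, we need positive gains that satisfy Assumption 3.1 and $\sum_k d_k/K_k=0$.

For $N=2$, take $K_k=|d_k|$. For $N=3$ and $d_2=0$, take $K_1=|d_1|$, $K_3=|d_3|$ and $K_2=\min\{K_1,K_3\}$.

Otherwise $d_1d_2<0$ or $d_3d_2<0$. The two cases are symmetric, so assume the first and take

$$
K_2=1,\qquad K_3>\max\left\{1,\frac D{a_0},\left|\frac{d_3}{d_2}\right|\right\},\qquad K_1=\frac{-d_1}{d_2+d_3/K_3}.
$$

The last denominator has the sign of $d_2$, so $K_1>0$, and $\sum_k d_k/K_k=0$ by construction. Finally, $D(K_2-K_1)\le D<a_0K_3$ and $K_2<K_3$, so (6) holds. ∎

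The main result is now proved. The following supplement shows that, for trajectories which balance, condition (6) serves only to identify the final order.

**Corollary 3.1.** *Consider three agents with initial headings (3) and any positive gains. If $S\to0$, the conclusion of Theorem 3.1 holds after some permutation of the labels, with (4) computed in the new labels.*

*Proof.* We may assume $D>0$. While the spread $\max_k\theta_k-\min_k\theta_k$ is below $\pi$, identity (5) for the sorted headings gives $|S|\ge1$. The spread must therefore reach $\pi$ at a finite time. The three headings are then distinct, since otherwise the state would be an equilibrium with $|S|=1$. Label them in increasing order at that time, and apply Lemma 3.1 and the conservation law. ∎

### B. Case 2: $\omega_0\ne0$

The variables $\theta_k-\omega_0t$ obey the heading equation in (1) with $\omega_0=0$ and have the same initial values. All results above therefore hold for these variables. The examples take $\omega_0=0$.

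**Example 3.1.** The positive-gain three-agent simulations in [1] use initial headings $(0^\circ,30^\circ,60^\circ)$ with gains $(2,3,6)$ and $(6,3,1)$. Here $D=4a_0=4b_0$, and both sets of gains satisfy (6). Theorem 3.1 gives $\theta_f=-60^\circ$ and $\theta_f=-140^\circ$, respectively.

**Example 3.2 (the gain ordering of [1] does not preserve the cyclic order).** Take gains $(4,4,1)$ and initial headings $(-2\varepsilon,0,3\varepsilon)$, with $\varepsilon>0$ small. Since $0<\arg S(0)<3\varepsilon$, the assumption of [1] requires only $K_1\ge K_2$, which holds.

Equations (7) are valid for all real $a,b$. Their linearization at $a=b=0$ is $\dot a=4a$, $\dot b=2b-a$. By smooth dependence on initial data, for each fixed $t$,

$$
a(t)=2\varepsilon e^{4t}+o(\varepsilon),\qquad b(t)=\varepsilon\,(4e^{2t}-e^{4t})+o(\varepsilon).
$$

At $t=\frac12\ln5$ this gives $(a,b)=\varepsilon(50,-5)+o(\varepsilon)$. For small $\varepsilon$ we then have $\theta_1<\theta_3<\theta_2<\theta_1+\pi$, and the agent in the middle has the smallest gain. Theorem 3.1, applied from this time in the order $(1,3,2)$, yields

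$$
\theta_3-\theta_1\to\frac{2\pi}3,\qquad \theta_2-\theta_1\to\frac{4\pi}3 .
$$

The agents balance in the reverse cyclic order, contrary to [1, Lemma 3.1 and Theorem 3.1].

**Example 3.3 (the gain ordering of [1] does not reach the whole interval).** Take initial headings $(-110^\circ,0^\circ,90^\circ)$. The gaps are $110^\circ$, $90^\circ$ and $160^\circ$, so Theorem 3.1 applies to all positive gains. The $\tilde\theta_{k0}$ are $(-110^\circ,-120^\circ,-150^\circ)$, and the interval (8) is $(-150^\circ,-110^\circ)$.

The vector $S(0)=(1+\cos110^\circ)+i(1-\sin110^\circ)$ has argument between $0^\circ$ and $45^\circ$. The assumption of [1] therefore requires $K_1\ge K_2$. The normalized weights $\lambda_k$ in (4) then satisfy $\lambda_1\le\lambda_2$, and

$$
\theta_f+115^\circ=5^\circ(\lambda_1-\lambda_2)-35^\circ\lambda_3<0 .
$$

Such gains miss all of $[-115^\circ,-110^\circ)$, contrary to [1, Theorem 3.2]. Theorem 3.2 above reaches these directions. For instance, gains $(1,2,14)$ give $\theta_f=-115^\circ$.

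## IV. Conclusions

With positive gains, the length of the total velocity decreases to an integer. Once it is below one, the agents must balance, and three agents can no longer exchange order. This observation, with one linear estimate for agents starting in a half-circle, gives the formula of [1] under Assumption 3.1. It also gives the entire reachable interval of [1] for two or three distinct, unbalanced initial headings.

For three agents the gain hypothesis of [1] had to be replaced, because both statements fail under it. Condition (6) is sufficient and is not claimed to be necessary. The exact set of gains that preserve the order when $D>0$ is not determined here.
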